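# Sharp Sample Complexity for Learning Unnormalized Distributions via Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples noise-contrastive estimation (NCE) needs to learn a $p$-parameter exponential family with bounded statistics. The guarantees of Ryu, Shah and Wornell require order $p^2\log p$ samples, with constants exponential in the radius of the parameter set. We remove the dependence on the parameter set. For well-conditioned families and noise, we show that the worst-case sample complexity of logistic NCE at Euclidean accuracy $\Delta$ is $\Theta(p/\Delta^2+p^{5/4}/\sqrt\Delta)$, and that the same holds for exact maximum likelihood. A small change of the generator keeps the objective convex and replaces the second term by $p$ times a logarithm. The resulting estimator attains the minimax rate in the numbers of both data and noise samples.

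## 1. Introduction

An unnormalized model specifies a density up to a constant that is too expensive to compute. NCE (Gutmann & Hyvärinen, 2012) avoids this constant by training the model to tell data from artificial noise. Ryu et al. (2025) placed many estimators in this framework and proved finite-sample guarantees for them on bounded exponential families. Their bounds are quadratic in the number of parameters, and they involve the worst density ratio over the whole parameter set.

We ask what the true sample complexity is, and obtain three results.

1. For logistic NCE, logistic conditional NCE and the maximum likelihood estimator (MLE), we bound the error using only the information matrix at the true parameter (Theorem 4.1). No regularization, bounded parameter set or bounded density ratio is needed. For well-conditioned bounded families, the rate $\sqrt{p/n}$ holds once $n\gtrsim p^{4/3}$.
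2. This bound is sharp for logistic NCE and the MLE, and no Euclidean norm penalty improves it (Theorem 4.3).
3. A convex NCE objective close to the logistic one attains the parametric rate from a nearly linear sample size on (Theorem 4.2). Its error matches a minimax lower bound in the dimension, the conditioning, the density ratio and both sample sizes (Theorem 4.4).

In particular, NCE can need polynomially fewer samples than exact maximum likelihood. Table 1 summarizes the comparison.

**Table 1.** Samples for Euclidean error $\Delta$ at constant confidence. The statistics are bounded, the conditioning and true density ratio are constant, and the two sample sizes are equal. The factor $K$ can be exponential in the radius of the parameter set.

| Estimator | Analysis | Samples |
|---|---|---|
| Regularized logistic NCE | Ryu et al. (2025) | $O(Kp\log p/\Delta^2+p^2\log p)$ |
| Logistic NCE, MLE | self-concordance | $\tilde O(p/\Delta^2+p^2)$ |
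| Logistic NCE, MLE | **Corollary 4.2** | $\Theta(p/\Delta^2+p^{5/4}/\sqrt\Delta)$ |
| Beta-NCE | **Corollary 4.1** | $O(p/\Delta^2+p\log p)$ |
| Any | **Theorem 4.4** | $\Omega(p/\Delta^2)$ |

### 1.1 Related Work

The $f$-NCE family is due to Pihlaja et al. (2010), and conditional NCE to Ceylan & Gutmann (2018). In fixed dimension the logistic generator has the smallest asymptotic variance (Uehara et al., 2018). Liu et al. (2022) advocated the exponential loss for its optimization landscape. The closest finite-sample results are Theorems 4.1–4.3 of Ryu et al. (2025), which build on Shah et al. (2023). When only the normalizing constant is unknown, Micaletto (2026) obtained sharp bounds in terms of the overlap of data and noise. Our matrix $H$ is the multivariate form of that overlap. As in that paper, our lower bound on the number of noise samples treats the base measure as unknown, following Kong et al. (2003).

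For logistic regression, self-concordance gives the parametric rate when the maximal leverage $\xi^2$ is $O(1/p)$, which requires $n\gtrsim p^2$ (Bach, 2010; Ostrovskii & Bach, 2021; Jun et al., 2021). Nearly linear sample sizes are known under sub-Gaussian or similar regularity conditions (Ostrovskii & Bach, 2021; Chardon et al., 2024). Bounded statistics need not satisfy these with dimension-free constants. Chardon et al. (2026) study the likelihood ratio for arbitrary designs. Combining a likelihood ratio of order $p$ with self-concordance leaves a remainder $\xi p$, where we obtain $\xi^3p$.

The effect of the bias of the MLE in growing dimension was studied by Portnoy (1988). Mason et al. (2022) discuss it for a single linear contrast. They conjecture a $p^{4/3}$ term for a bias-corrected estimator in that setting, which is a different question from ours. Our hard instance amplifies the incidental-parameter bias of Neyman & Scott (1948).

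### 1.2 Preliminaries: $f$-NCE and $f$-CondNCE

Let $\phi_\theta(x)=\exp\langle\theta,\psi(x)\rangle$ for $\theta\in\mathbb R^p$ and $x\in\mathcal X$. The data density is $q_{\mathsf d}\propto\phi_{\theta^\star}$, and the noise density $q_{\mathsf n}$ is a positive density on $\mathcal X$. We observe $n_{\mathsf d}$ data samples and $n_{\mathsf n}$ noise samples, all independent.

To absorb the normalizing constant, put $\underline\theta=(\theta,\theta_0)$ and $\underline\psi=(\psi,1)$, so that $q_{\mathsf d}=\exp\langle\underline\theta^\star,\underline\psi\rangle$. With $\nu=n_{\mathsf n}/n_{\mathsf d}$ and $\rho=\exp\langle\underline\theta,\underline\psi\rangle/(\nu q_{\mathsf n})$, the $f$-NCE estimator minimizes
$$
-\tfrac1\nu\,\mathbb E_{\hat q_{\mathsf d}}[f'(\rho)]+\mathbb E_{\hat q_{\mathsf n}}[\rho f'(\rho)-f(\rho)]
$$
over $\mathbb R^{p+1}$, where hats denote empirical distributions. *Log-NCE*, or logistic NCE, is the case $f''(\rho)=1/(\rho(1+\rho))$. The power generator $f_\alpha$ has $f_\alpha''(\rho)=\rho^{\alpha-2}$.

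Conditional NCE draws one $y_i\sim\pi(\cdot|x_i)$ per data sample, where $\pi(y|x)>0$ if and only if $\pi(x|y)>0$. With $\rho_\theta(x,y)=\frac{\phi_\theta(x)\pi(y|x)}{\phi_\theta(y)\pi(x|y)}$, the $f$-CondNCE estimator minimizes over $\mathbb R^p$ the sample mean of
$$
-f'(\rho_\theta)+\rho_\theta^{-1}f'(\rho_\theta^{-1})-f(\rho_\theta^{-1}).
$$

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|v\|_H^2=v^\top Hv$, $t_\pm=\max(\pm t,0)$ and $\sigma(z)=1/(1+e^{-z})$.

## 2. A Variant of NCE

For $\eta\in[0,\frac12]$, define a generator by
$$
f''(\rho)=\frac{(1+\rho)^{2\eta-1}}{\rho^{1+\eta}}. \tag{1}
$$
These generators correspond to symmetric members of the Beta family of scoring rules of Buja et al. (2005). The value $\eta=0$ gives log-NCE, and $\eta=\frac12$ gives the exponential loss.

We call the estimators with
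$$
\eta=1/\log(N/\delta)
$$
*Beta-NCE* and *Beta-CondNCE*. Here $N$ is the total sample size (Table 2) and $\delta\in(0,\frac18]$ is the failure probability. With this choice, the logistic weights change by at most a constant factor over the density ratios that matter in a sample of size $N$. Unlike the logistic loss, however, the loss keeps its curvature on badly misclassified points.

## 3. Connecting the Estimators

Table 2 assigns to each estimator a feature map $\Psi$ with values in $\mathbb R^k$, an information matrix $H$, and sample sizes $n$ and $N$.

**Table 2.** Quantities attached to each estimator. For CondNCE, $\rho=\rho_{\theta^\star}(x,y)$ and $k=p$. Otherwise $k=p+1$.

| | $\Psi$ | $H$ | $n$ | $N$ |
|---|---|---|---|---|
| NCE | $\underline\psi(x)$ | $\int\frac{n_{\mathsf d}q_{\mathsf d}\cdot n_{\mathsf n}q_{\mathsf n}}{n_{\mathsf d}q_{\mathsf d}+n_{\mathsf n}q_{\mathsf n}}\Psi\Psi^\top dx$ | $\min(n_{\mathsf d},n_{\mathsf n})$ | $n_{\mathsf d}+n_{\mathsf n}$ |
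| CondNCE | $\psi(x)-\psi(y)$ | $n_{\mathsf d}\,\mathbb E_{q_{\mathsf d}\pi}\big[\frac{\rho}{(1+\rho)^2}\Psi\Psi^\top\big]$ | $n_{\mathsf d}$ | $n_{\mathsf d}$ |
| MLE | $\underline\psi(x)$ | $n_{\mathsf d}\,\mathbb E_{q_{\mathsf d}}[\Psi\Psi^\top]$ | $n_{\mathsf d}$ | not used |

NCE and CondNCE are instances of one classification problem. Define a loss $\ell$, up to an additive constant, by
$$
-\ell'(z)=a(z):=\sigma(-z)^{1-\eta}\sigma(z)^{-\eta}.
$$

**Lemma 3.1 (Common form).** *Consider NCE or CondNCE with generator (1). There are independent pairs $(X_i,Y_i)_{i\le N}$ with $Y_i\in\{\pm1\}$, a function $z$, and a measure $\mu$ of mass $N$ with the following properties.*

1. *Up to a positive factor and an additive constant, the objective at the true parameter plus $v$ is $\sum_i\ell\big(Y_i(z(X_i)+\langle v,\Psi(X_i)\rangle)\big)$.*
2. *For every integrable $G$,*
$$
\sum_i\mathbb E\,G(X_i,Y_i)=\int\sum_{y=\pm1}\sigma(yz(x))\,G(x,y)\,d\mu(x). \tag{2}
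$$
3. *With $\omega=\sigma(z)\sigma(-z)$, we have $H=\int\omega\Psi\Psi^\top d\mu$ and $\int\omega\,d\mu\le n$.*
4. *Let $\mathbb Q$ be the law under which the pairs are i.i.d., with $X\sim\mu/N$ and $\mathbb Q(Y=y\mid X)=\sigma(yz(X))$. Then $\mathbb P(E)\le7n\,\mathbb Q(E)$ for every event $E$ that is invariant under permuting the pairs.*

The proof is in Appendix A. We treat the MLE as the limit of log-NCE as $n_{\mathsf n}\to\infty$.

## 4. Finite-Sample Analysis

**Assumption 4.1 (Finite leverage).** $H\succ0$ and $\xi^2:=\sup\Psi^\top H^{-1}\Psi<\infty$.

Let $\mathsf{err}$ denote $\hat{\underline\theta}-\underline\theta^\star$, or $\hat\theta-\theta^\star$ for CondNCE. For the MLE, $\hat\theta_0$ is the value that normalizes $\phi_{\hat\theta}$. The upper bounds below hold under Assumption 4.1 for every $\delta\in(0,\frac18]$.

**Theorem 4.1 (Log-NCE, log-CondNCE and MLE: finite-sample guarantee).** *Suppose $\xi^2\log(n/\delta)\le c$. Then, with probability at least $1-\delta$, the estimator exists, is unique, and satisfies*
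$$
\|\mathsf{err}\|_H\le C\Big(\sqrt{p+\log(1/\delta)}+\xi^3p\Big).
$$

**Theorem 4.2 (Beta-NCE and Beta-CondNCE: finite-sample guarantee).** *The objective is convex. Suppose $\xi^2\log(N/\delta)\le c$. Then, with probability at least $1-\delta$, the estimator exists, is unique, and satisfies*
$$
\|\mathsf{err}\|_H\le C\sqrt{p+\log(1/\delta)}.
$$

Power generators also avoid the term $\xi^3p$, but our bound for them involves the true density ratio in both directions.

**Proposition 4.1 ($f_\alpha$-NCE: finite-sample guarantee).** *Let $\alpha\in(0,1)$, and suppose that*
$$
B=\max\Big\{\frac{\sup(q_{\mathsf n}/q_{\mathsf d})^{1-\alpha}}{n_{\mathsf d}},\ \frac{\sup(q_{\mathsf d}/q_{\mathsf n})^{\alpha}}{n_{\mathsf n}}\Big\}<\infty.
$$
*Then Theorem 4.2 holds for $f_\alpha$-NCE with $H=B^{-1}\int q_{\mathsf d}^\alpha q_{\mathsf n}^{1-\alpha}\,\underline\psi\,\underline\psi^\top dx$, and with $C$ replaced by $C/\min(\alpha,1-\alpha)$.*

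We now specialize to bounded families. Let $\mathcal C(p,\lambda,R)$ be the class of instances $(\mathcal X,\psi,\theta^\star,q_{\mathsf n})$ with
$$
\sup_x\|\psi(x)\|_\infty\le1,\qquad \operatorname{Cov}_{q_{\mathsf d}}(\psi)\succeq\lambda I_p,\qquad q_{\mathsf d}\le Rq_{\mathsf n}.
$$
Put $n_{\rm eff}=\min(n_{\mathsf d},n_{\mathsf n}/R)$ for NCE, and $n_{\rm eff}=n_{\mathsf d}$ for the MLE.

**Corollary 4.1 (Bounded families).** *On $\mathcal C(p,\lambda,R)$, each of the following holds with probability at least $1-\delta$.*

1. *If $\lambda n_{\rm eff}\ge Cp\log(n/\delta)$, then log-NCE and the MLE each satisfy*
$$
|\hat\theta-\theta^\star|\le C\sqrt{\frac{p+\log(1/\delta)}{\lambda n_{\rm eff}}}+C\frac{p^{5/2}}{(\lambda n_{\rm eff})^2}.
$$
2. *If $\lambda n_{\rm eff}\ge Cp\log(N/\delta)$, then Beta-NCE satisfies this bound without its second term.*

*Proof.* We have $H\succeq\frac12n_{\rm eff}\mathbb E_{q_{\mathsf d}}[\underline\psi\,\underline\psi^\top]$ and $\lambda\le1$. Taking the Schur complement of the constant coordinate gives $\|\mathsf{err}\|_H^2\ge\frac12\lambda n_{\rm eff}|\hat\theta-\theta^\star|^2$ and $\xi^2\le2(1+4p/\lambda)/n_{\rm eff}\le10p/(\lambda n_{\rm eff})$. Apply Theorems 4.1 and 4.2. ∎

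The same bounds hold for the two CondNCE estimators with $n_{\rm eff}=n_{\mathsf d}/R$, provided that $\|\psi\|_\infty\le1$, $\mathbb E[\Psi\Psi^\top]\succeq\lambda I$ and $R^{-1}\le\rho_{\theta^\star}\le R$. Indeed, in that case $H\succeq\frac14\lambda n_{\rm eff}I$.

**Remark 4.1 (Comparison).** Take the parameter set in Ryu et al. (2025) to be a ball of their norm $\mathcal R$. Their geometric constants then satisfy $\gamma_{1;2}^4=p^2$ and $\gamma_{\mathcal R;2}^2\gamma_{\mathcal R^*;\infty}^2\ge p$, as the all-ones vector shows. All three of their theorems therefore ask for at least order $p^2\log(p/\delta)$ samples. For log-NCE, their $\Delta^{-2}$ term also contains a factor $\log p$ and the square of the largest model density ratio over the parameter set, in both sample sizes. In Corollary 4.1 only the true ratio appears. It enters linearly, and only through $n_{\mathsf n}$.

The next two theorems show that both terms in Corollary 4.1 are necessary. From here on, $p\ge2$ and $\lambda\le1/100$.

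**Theorem 4.3 (Log-NCE and MLE: lower bound).** *Suppose $Cp\log p\le\lambda n_{\mathsf d}\le cp^2$. There is an instance in $\mathcal C(p,\lambda,2)$ with the following property. Let $\mathcal L$ be the negative log-likelihood, or the log-NCE objective with any $n_{\mathsf n}\ge n_{\mathsf d}$. With probability at least $3/4$, simultaneously for all $\gamma\ge0$, every minimizer of $\mathcal L+\gamma|\theta|$ satisfies*
$$
|\hat\theta-\theta^\star|\ge c\,\frac{p^{5/2}}{(\lambda n_{\mathsf d})^2}.
$$

Call an estimator *sample-based* if it sees the instance only through the values $(\psi(x),q_{\mathsf n}(x))$ at the data and noise samples. Every $f$-NCE estimator, regularized or not, is sample-based.

**Theorem 4.4 (Minimax lower bound).** *Let $R\ge2$. For every sample-based estimator there is an instance in $\mathcal C(p,\lambda,R)$ on which, with probability at least $2/7$,*
$$
|\hat\theta-\theta^\star|\ge c\min\Big\{1,\sqrt{\frac{p}{\lambda\min(n_{\mathsf d},n_{\mathsf n}/R)}}\Big\}.
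$$
*With $n_{\mathsf d}$ in place of $\min(n_{\mathsf d},n_{\mathsf n}/R)$, the bound holds for all estimators.*

Thus, at constant confidence, Beta-NCE is minimax optimal among sample-based estimators, up to an absolute constant, whenever $\lambda n_{\rm eff}\ge Cp\log N$.

Define the *sample complexity* of an estimator as the least $n_0$ such that, for all $n_{\mathsf d}\ge n_0$ and all instances in the class, its error is at most $\Delta$ with probability at least $3/4$.

**Corollary 4.2 (Sharp sample complexity).** *Fix $\lambda\le1/100$ and let $\Delta\le c$. On $\mathcal C(p,\lambda,2)$, the MLE and log-NCE with $n_{\mathsf n}\ge n_{\mathsf d}$ have sample complexity*
$$
\Theta\big(p/\Delta^2+p^{5/4}/\sqrt\Delta\big),
$$
*with constants depending only on $\lambda$.*

*Proof.* The upper bound is Corollary 4.1 with $\delta=\frac18$. Its logarithmic condition holds once $n_{\mathsf d}$ exceeds a large multiple of $p^{5/4}$. Theorem 4.4 gives the lower bound $p/\Delta^2$. If the second term exceeds the first by a large constant factor, then $p$ is large and $\Delta\ge p^{-1/6}$. A small multiple of $p^{5/4}/\sqrt\Delta\le p^{4/3}$ then lies in the range of Theorem 4.3, which gives an error larger than $\Delta$. ∎

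**Proof Sketch.** The usual argument needs strong convexity on a whole ball around the true parameter, and this costs $p^2$ samples. We instead expand the objective around the result of one Newton-type step from the true parameter. This step points in a random direction, so it barely changes the logits. The gradient that remains is a sum of small residuals of total energy about $\xi^2p$.

The logistic loss grows only linearly far from its expansion point, which turns this energy into an error $\xi\cdot\xi^2p$. The Beta loss grows quadratically on one side. A uniform one-sided inequality (Lemma A.2) shows that this is enough in every direction.

For Theorem 4.3, each of $p-2$ parameters adds a constant bias to one likelihood equation. The coordinate governed by that equation draws its information from a rare cell, whose few observations cannot offset the total bias.

## 5. Discussion and Conclusion

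**Unbounded Statistics.** Ryu et al. (2025) ask whether boundedness of $\psi$ can be relaxed. Our NCE bounds allow this by truncation. Let $S$ satisfy $n_{\mathsf d}q_{\mathsf d}(S^c)+n_{\mathsf n}q_{\mathsf n}(S^c)\le\delta$, and compute $H$ and $\xi$ over $S$ only. Given that all samples fall in $S$, they come from the restricted densities. Restriction only shifts $\theta_0$, and it yields an information matrix at least $H$. Hence Theorems 4.1 and 4.2 bound $\min_t\|(\hat\theta-\theta^\star,t)\|_H$ with probability at least $1-2\delta$.

**Open Questions.** For $\Delta\gg1/\sqrt{\log N}$, the guarantee for Beta-NCE and the minimax bound differ by a logarithmic factor. Our upper bounds do not cover the endpoint generators $f_0$ and $f_1$, or centered NCE with exact noise expectations other than the MLE. We prove no lower bound for CondNCE.

**Conclusion.** The logistic generator is optimal in fixed dimension. In the worst case over bounded families, it reaches the parametric rate only at $p^{4/3}$ samples, as does maximum likelihood. A slightly more curved loss reaches that rate at a nearly linear sample size.

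## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Barthelmé, S., Chopin, N. (2015). The Poisson transform for unnormalised statistical models. *Stat. Comput.* 25.
- Buja, A., Stuetzle, W., Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Technical report.
- Ceylan, C., Gutmann, M. (2018). Conditional noise-contrastive estimation of unnormalised models. *ICML*.
- Chardon, H., Lerasle, M., Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Chardon, H., Pathak, R., Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Gutmann, M., Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
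- Jambulapati, A., Lee, J. R., Liu, Y. P., Sidford, A. (2024). Sparsifying generalized linear models. *STOC*.
- Jun, K.-S., Jain, L., Mason, B., Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Klein, T., Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *JRSS B* 65.
- Littlestone, N., Warmuth, M. (1986). Relating data compression and learnability. Manuscript.
- Liu, B., Rosenfeld, E., Ravikumar, P., Risteski, A. (2022). Analyzing and improving the optimization landscape of noise-contrastive estimation. *ICLR*.
- Mason, B., Jun, K.-S., Jain, L. (2022). An experimental design approach for regret minimization in logistic bandits. *AAAI*.
- Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.
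- Neyman, J., Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Novikoff, A. (1962). On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*.
- Ostrovskii, D., Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15.
- Pihlaja, M., Gutmann, M., Hyvärinen, A. (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. *UAI*.
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.
- Ryu, J. J., Shah, A., Wornell, G. W. (2025). A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*. arXiv:2409.18209.
- Shah, A., Shah, D., Wornell, G. W. (2023). On computationally efficient learning of exponential family distributions. arXiv:2309.06413.
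- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Uehara, M., Matsuda, T., Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.
- van Handel, R. (2018). Chaining, interpolation and convexity II: the contraction principle. *Ann. Probab.* 46.

## Appendix A. Basic Properties

### A.1 Proof of Lemma 3.1

Put $\rho=e^t$. By (1), $\rho f''(\rho)=a(t)$ and $\rho^2f''(\rho)=a(-t)$. Hence, up to constants, $-f'(\rho)=\ell(t)$ and $\rho f'(\rho)-f(\rho)=\ell(-t)$.

For NCE, label data by $+1$ and noise by $-1$. Take $\mu=n_{\mathsf d}q_{\mathsf d}+n_{\mathsf n}q_{\mathsf n}$ and $z=\log\frac{n_{\mathsf d}q_{\mathsf d}}{n_{\mathsf n}q_{\mathsf n}}$. Items 1–3 follow by substitution.

Under $\mathbb Q$, the number of positive labels is binomial with mean and mode $n_{\mathsf d}$ and variance at most $n$. By Chebyshev's inequality, it lies in a set of at most $5\sqrt n$ integers with probability at least $3/4$. It therefore equals $n_{\mathsf d}$ with probability at least $1/(7n)$. Conditionally on this event, the unordered sample has its law under $\mathbb P$. This proves item 4.

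For CondNCE, the loss of a pair is $2\ell(\log\rho_\theta)$ up to a constant. Draw fair signs $Y_i$. Set $X_i=(x_i,y_i)$ if $Y_i=1$, and $X_i=(y_i,x_i)$ otherwise. Take $z=\log\rho_{\theta^\star}$, and let $\mu/N$ be the law of $X_i$. Bayes' rule gives $\mathbb P=\mathbb Q$. The remaining claims follow because $z$ and $\Psi$ change sign when the pair is reversed. ∎

### A.2 Derivatives

**Lemma A.1.** *We have $\ell''=a\cdot(\eta+(1-2\eta)\sigma)>0$. In particular, $a$ is decreasing and $\ell''\ge\eta a$. Both $\log a$ and $\log\ell''$ are 1-Lipschitz. For all $z$ and $t$,*
$$
|\ell'(z+t)-\ell'(z)-\ell''(z)t|\le\ell''(z)(e^{|t|}-1-|t|), \tag{3}
$$
$$
\ell(z+t)-\ell(z)-\ell'(z)t\ge\ell''(z)\frac{t^2}{2+|t|}. \tag{4}
$$

*Proof.* Let $\tau=\eta+(1-2\eta)\sigma\in(0,1]$. Then $(\log a)'=-\tau$ and $0\le\tau'\le\tau$, so $(\log\ell'')'=-\tau+\tau'/\tau\in[-1,1]$. As in Bach (2010), integrate the bounds $e^{-|t|}\le\ell''(z+t)/\ell''(z)\le e^{|t|}$. For (4), also use $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$. ∎

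### A.3 Concentration

We use two published inequalities.

**(M)** *Matrix Chernoff* (Tropp, 2012). Consider independent positive semidefinite $k\times k$ matrices of norm at most $\xi^2$ whose means sum to $I$. Their sum lies between $I/2$ and $2I$ with probability at least $1-2ke^{-1/(8\xi^2)}$.

**(T)** *Talagrand's inequality* (Klein & Rio, 2005). Let $\zeta$ be a sum of independent centered vectors of length at most $b$, with $\operatorname{Cov}\zeta\preceq s^2I$. Let $\|\cdot\|$ be a seminorm with $\|\cdot\|\le L|\cdot|$. Then $\|\zeta\|\le2\mathbb E\|\zeta\|+CL(s\sqrt x+bx)$ with probability at least $1-e^{-x}$.

We also need a one-sided analogue of the inequality of Rudelson (1999). Our proof runs the perceptron argument (Novikoff, 1962) at all scales and uses it for sample compression (Littlestone & Warmuth, 1986). Sharing one budget among the scales plays the role of uniform convexity in chaining proofs of related results (van Handel, 2018; Jambulapati et al., 2024).

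**Lemma A.2 (One-sided lower isometry).** *Let $U_1,\dots,U_N$ be independent vectors with $|U_i|\le\xi$, and let $S(v)=\sum_i\langle v,U_i\rangle_+^2$. For $\delta\le\frac12$, with probability at least $1-\delta$,*
$$
S(v)\ge\tfrac1{216}\mathbb ES(v)-C\xi^2\log(N/\delta)|v|^2\qquad\text{for all }v.
$$

*Proof.* Let $(U_i')$ be an independent copy, with sum $S'$. Condition on the unordered pairs $\{U_i,U_i'\}$, and list their members as $Z_1,\dots,Z_{2N}$. Independent fair coins decide which member of each pair is the original. Put $T_j=2^{-j}\xi$ for $j\ge1$.

*Compression.* Given a unit vector $v$, start from $y=0$ and run stages $j=1,2,\dots$. In stage $j$, as long as some $l$ has $|\langle v-y,Z_l\rangle|>T_j$, add $\pm T_j\xi^{-2}Z_l$ to $y$, with the sign of that inner product. Each update lowers $|v-y|^2$ by at least $T_j^2/\xi^2$. So the numbers $m_j$ of updates satisfy $\sum_jm_jT_j^2\le\xi^2$.

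The output $y_j$ of stage $j$ satisfies $\max_l|\langle v-y_j,Z_l\rangle|\le T_j$. The pair $(j,y_j)$ is determined by a word of length $L_j=j+\sum_{i\le j}m_i$ over $4N+1$ letters, namely the signed indices and an end-of-stage mark. The word thus determines the set $A=\{l:\langle y_j,Z_l\rangle>2T_j\}$. Moreover,
$$
\sum_jT_j^2L_j\le\big(\tfrac49+\tfrac43\big)\xi^2\le2\xi^2.
$$

*Union bound.* For a fixed set $A$, let $O_A$ be the number of originals in $A$. Since $(1+e^{-1})/2\le e^{-1/3}$, we have $\mathbb Ee^{-O_A}\le e^{-|A|/3}$. Apply Markov's inequality and sum over words. With probability at least $1-\delta/2$, the set $A$ of every word, of any length $L$, satisfies
$$
O_A\ge|A|/3-L\log(8N+2)-\log(2/\delta).
$$
On this event, for all unit $v$ and all $j$,
$$
\#\{i:\langle v,U_i\rangle>T_j\}\ge\tfrac13\#\{i:\langle v,U_i'\rangle>3T_j\}-L_j\log(8N+2)-\log(2/\delta).
$$
Multiply by $T_j^2$ and sum over $j$. For $t\le\xi$ we have
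$$
\sum_jT_j^2\mathbf 1\{t>T_j\}\le\tfrac43t_+^2,\qquad \sum_jT_j^2\mathbf 1\{t>3T_j\}\ge\tfrac43(t_+/6)^2.
$$
Therefore
$$
S(v)\ge S'(v)/108-C\xi^2\log(N/\delta)\qquad\text{for all unit }v. \tag{5}
$$

*Removing the copy.* For a fixed unit $v$, $\operatorname{Var}S'(v)\le\xi^2\mathbb ES(v)$. By Chebyshev's inequality, $S'(v)\ge\frac12\mathbb ES(v)-\xi^2$ with probability at least $\frac12$. So whenever $(U_i)$ violates the lemma, with a larger $C$, (5) fails with conditional probability at least $\frac12$. A violation thus has probability at most $\delta$. ∎

## Appendix B. Finite-Sample Guarantees

We treat two cases together:

- $\eta=0$ and $\Lambda=\log(n/\delta)$;
- $\eta=1/\Lambda$ and $\Lambda=\log(N/\delta)$.

In both, $\Lambda\ge2$ and $\xi^2\Lambda\le c$ for a sufficiently small $c$. Put $M=k+\log(1/\delta)$.

Let $V_i=H^{-1/2}\Psi(X_i)$, $z_i=z(X_i)$ and $\omega_i=\omega(X_i)$. Then $|V_i|\le\xi$ and $\sum_i\mathbb E[\omega_iV_iV_i^\top]=I$. Taking traces gives $k\le\xi^2n$, so $k\le n$ and $n\ge1/c$. The vector $H^{1/2}\mathsf{err}$ is the minimizer of
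$$
F(u)=\sum_i\ell_i(\langle u,V_i\rangle),\qquad \ell_i(t)=\ell(Y_i(z_i+t)).
$$

Define
$$
a_i=a(Y_iz_i)=\sigma(-Y_iz_i)\,\omega_i^{-\eta},\qquad w_i=\omega_i^{1-\eta}=a_i\sigma(Y_iz_i),\qquad h_i=\ell_i''(0).
$$
The weight $w_i$ does not depend on the label. Lemma A.1 gives $\ell_i'(0)=-Y_ia_i$ and $h_i=\eta a_i+(1-2\eta)w_i$. Since $\omega_i\le w_i\le a_i$,
$$
|h_i-w_i|\le\eta a_i\le h_i,\qquad h_i\ge\omega_i/2. \tag{6}
$$

Call $i$ *extreme* if $\eta>0$ and $\omega_i<e^{-2\Lambda}$, and *regular* otherwise. Regular indices have $\omega_i^{-\eta}\le e^2$, and extreme ones have $w_i\le e^2\delta^2/N^2$. Our Newton-type step is $u_0$, where
$$
g=\sum_{i\text{ regular}}Y_ia_iV_i,\qquad W=\sum_iw_iV_iV_i^\top,\qquad u_0=W^{-1}g,\qquad s_i=\langle u_0,V_i\rangle.
$$
Call $i$ *good* if $|s_i|\le1/24$, and *bad* otherwise.

### B.1 Concentration at the Newton Step

**Proposition B.1.** *With probability at least $1-\delta$, all of the following hold.*

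- **(E1)** $I/2\preceq\sum_i\omega_iV_iV_i^\top\preceq2I$, *and hence* $I/2\preceq W\preceq CI$.
- **(E2)** $\sum_{i\text{ extreme}}a_i\le1$ *and* $\sum_ia_iV_iV_i^\top\preceq CI$.
- **(E3)** $|g|\le C\sqrt M$, *and hence* $|u_0|\le C\sqrt M$.
- **(E4)** *If $\eta>0$, then* $\sum_ia_i(Y_i\langle v,V_i\rangle)_-^2\ge|v|^2/432$ *for all $v$.*
- **(E5)** *If $\eta>0$, no index is bad. If $\eta=0$, then* $\sum_{i\text{ bad}}w_ie^{|s_i|}\le1$.
- **(E6)** $\sum_iw_is_i^4\le C\xi^2(k+\Lambda^2)$.

*Proof.* Each probabilistic bound below fails with probability at most $\delta/10$.

(E1) follows from (M) and the bounds on regular and extreme weights.

For (E2), identity (2) gives $\mathbb E\sum_{\text{extreme}}a_i\le2e^2\delta^2/N\le\delta/10$, and we apply Markov's inequality. It also gives $\sum_i\mathbb E[\sigma(-Y_iz_i)V_iV_i^\top]=2I$. So (M) bounds the regular part of $\sum_ia_iV_iV_i^\top$ by $4e^2I$.

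For (E3), identity (2) gives $\mathbb Eg=0$. The summands of $g$ have length at most $e^2\xi$, and their second-moment matrices sum to at most $e^4I$. Center them and apply (T).

For (E4), apply Lemma A.2 to $U_i=-Y_i\sqrt{\sigma(-Y_iz_i)}\,V_i$. By (2),
$$
\mathbb ES(v)=\int\omega\,\big(\langle v,V\rangle_-^2+\langle v,V\rangle_+^2\big)\,d\mu=|v|^2.
$$
The claim follows because $a_i\ge\sigma(-Y_iz_i)$.

For (E5) and (E6), work under $\mathbb Q$ and condition on $X_1,\dots,X_N$ satisfying (E1). Then $W$ is fixed. The vector $u_0$ is a sum of independent centered vectors of length at most $C\xi$, and $\operatorname{Cov}u_0\preceq CI$. So $s_i$ is a sum of independent centered terms bounded by $C\xi|V_i|$, with total variance at most $C|V_i|^2$. Consequently
$$
\mathbb Es_i^4\le C|V_i|^4,\qquad \mathbb Ee^{t|s_i|}\le2e^{Ct^2\xi^2}\quad\text{for }0\le t\le1/(C\xi^2).
$$
Take $t$ to be a small constant multiple of $\xi^{-2}$. Then $t\ge1$ and
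$$
\mathbb E\big[e^{|s_i|}\mathbf 1\{i\text{ bad}\}\big]\le e^{-(t-1)/24}\,\mathbb Ee^{t|s_i|}\le3e^{-t/48}.
$$
The $\mathbb Q$-probability that (E1) holds and (E5) fails is thus at most $3Ne^{-t/48}$ if $\eta>0$. If $\eta=0$, it is at most $3ne^{-t/48}$, because $\mathbb E_{\mathbb Q}\sum_i\omega_i\le n$. In both cases it is at most $\delta/(70n)$.

Next consider the seminorm $\|u\|=(\sum_iw_i\langle u,V_i\rangle^4)^{1/4}$, which is at most $C\xi^{1/2}|u|$. We have $\mathbb E\|u_0\|^4\le C\xi^2\operatorname{tr}W\le C\xi^2k$. Apply (T) with $x=\log(70n/\delta)\le C\Lambda$. Since $\xi x\le C\sqrt\Lambda$,
$$
\|u_0\|\le C(\xi^2k)^{1/4}+C\sqrt{\xi\Lambda}
$$
except with probability $\delta/(70n)$. This is (E6).

Both failure events are invariant under permutations, so item 4 of Lemma 3.1 transfers the bounds to $\mathbb P$. ∎

### B.2 Growth Around the Newton Step

Define the residuals and their energy by
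$$
r_i=\ell_i'(s_i)-\ell_i'(0)-w_is_i,\qquad \mathcal E=\sum_{i\text{ good}}r_i^2/h_i.
$$

**Proposition B.2 (Small residual gradient).** *Under (E1)–(E6), $|r_i|\le h_i/12$ for every good $i$, and*
$$
\Big|\nabla F(u_0)-\sum_{i\text{ good}}r_iV_i\Big|\le\xi,\qquad \mathcal E\le C\min\big\{M,\ \xi^2k+\xi\Lambda\sqrt M+\eta M\big\}.
$$

*Proof.* Since $Wu_0=g$,
$$
\nabla F(u_0)=\sum_ir_iV_i-\sum_{i\text{ extreme}}Y_ia_iV_i.
$$
If $\eta>0$, all indices are good, and (E2) bounds the last sum by $\xi$. If $\eta=0$, no index is extreme and $h_i=w_i$. Then (3) gives $|r_i|\le w_ie^{|s_i|}$, and (E5) bounds the contribution of the bad indices by $\xi$.

For good $i$, (3) and (6) give $|r_i|\le h_is_i^2+\eta a_i|s_i|\le h_i/12$. They also give
$$
r_i^2/h_i\le2h_is_i^4+2\eta a_is_i^2\le2w_is_i^4+4\eta a_is_i^2.
$$
By (E2) and (E3), $\sum_ia_is_i^2\le CM$. The sum $\sum_{\text{good}}w_is_i^4$ is at most $u_0^\top Wu_0\le CM$, and it also obeys (E6). Finally, $\min(M,\xi^2\Lambda^2)\le\xi\Lambda\sqrt M$. ∎

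**Proposition B.3 (Localization).** *Under (E1)–(E6), $F$ has a unique minimizer $u_0+\hat v$, and*
$$
|\hat v|\le1+C\sqrt{\mathcal E}+C\xi\mathcal E. \tag{7}
$$
*If $\eta>0$, then also*
$$
|\hat v|\le1+C\sqrt{\mathcal E/\eta}. \tag{8}
$$

*Proof.* For $v\in\mathbb R^k$, let $t_i=\langle v,V_i\rangle$ and
$$
D_i=\ell_i(s_i+t_i)-\ell_i(s_i)-\ell_i'(s_i)t_i\ge0,\qquad D(v)=\sum_{i\text{ good}}D_i.
$$
For good $i$ we have $\ell_i''(s_i)\ge e^{-1/24}h_i$, so (4) gives
$$
D_i\ge\frac{h_it_i^2}{3(1+|t_i|)}. \tag{9}
$$
By (E1) and (E5), $\sum_{\text{good}}\omega_it_i^2\ge(\frac12-\xi^2)|v|^2\ge|v|^2/4$. Together with (6), this yields
$$
D(v)\ge\frac{|v|^2}{24(1+\xi|v|)}. \tag{10}
$$

We claim that $|r_it_i|\le D_i/2+3r_i^2/h_i$ for every good $i$. If $|t_i|\ge1$, then (9) gives $D_i/2\ge h_i|t_i|/12\ge|r_it_i|$. If $|t_i|<1$, then $D_i/2\ge h_it_i^2/12$, and the claim follows from the AM–GM inequality.

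Summing the claim and using Proposition B.2, we get
$$
F(u_0+v)-F(u_0)\ge D(v)/2-3\mathcal E-\xi|v|.
$$
For $|v|\ge1$ and $\xi\le1/192$, (10) gives $\xi|v|\le D(v)/4$. The right side is then at least $D(v)/4-3\mathcal E$. So $F$ is coercive. It is strictly convex because the $V_i$ span $\mathbb R^k$. Its minimizer satisfies $|\hat v|\le1$ or $D(\hat v)\le12\mathcal E$, and (10) gives (7).

Now let $\eta>0$, so that every index is good. If $Y_it_i\le0$, the argument of $\ell$ decreases along the segment from $s_i$ to $s_i+t_i$. By Lemma A.1, $\ell_i''\ge e^{-1/24}\eta a_i$ on this segment. Hence $D_i\ge\frac\eta3a_i(Y_it_i)_-^2$ for all $i$. By (E4), $D(v)\ge c\eta|v|^2$, which gives (8). ∎

### B.3 Proofs of the Guarantees

**Proof of Theorem 4.1.** For log-NCE and log-CondNCE, take $\eta=0$. Proposition B.2 gives $\sqrt{\mathcal E}\le C\sqrt M$ and
$$
\xi\mathcal E\le C(\xi^3k+\xi^2\Lambda\sqrt M)\le C(\xi^3k+\sqrt M).
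$$
Combine (7) with $|u_0|\le C\sqrt M$ and $k\le2p$.

For the MLE, apply this result to auxiliary noise samples from $q_{\mathsf n}=q_{\mathsf d}$, with $\nu=1,2,\dots$. The information matrix is $\frac\nu{1+\nu}H$ and $n=n_{\mathsf d}$, so the hypothesis and the bound are uniform in $\nu$. Writing $v=\underline\theta-\underline\theta^\star$, the objective is, up to constants,
$$
\sum_{\text{data}}\log\big(\nu^{-1}+e^{-\langle v,\underline\psi\rangle}\big)+\sum_{\text{noise}}\log\big(1+\nu^{-1}e^{\langle v,\underline\psi\rangle}\big).
$$
By the law of large numbers and convexity, it converges almost surely, uniformly on compact sets, to
$$
-\sum_{\text{data}}\langle v,\underline\psi\rangle+n_{\mathsf d}\,\mathbb E_{q_{\mathsf d}}e^{\langle v,\underline\psi\rangle}.
$$
This limit is strictly convex. Minimizing it over the last coordinate normalizes the model and leaves the negative log-likelihood plus a constant. This is the Poisson transform of Barthelmé & Chopin (2015).

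By the reverse Fatou lemma, with probability at least $1-\delta$ the log-NCE bound holds for infinitely many $\nu$. A limit point of the corresponding minimizers minimizes the limit. It is therefore the MLE, and it obeys the bound. ∎

**Proof of Theorem 4.2.** Convexity follows from Lemma A.1. Since $\xi^2\le\eta$, Proposition B.2 gives $\mathcal E\le C(\eta M+\xi\Lambda\sqrt M)$ and $\mathcal E\le CM$.

If $\eta M\ge\xi\Lambda\sqrt M$, then (8) gives $|\hat v|\le C\sqrt M$. Otherwise $\xi\mathcal E\le C\xi^2\Lambda\sqrt M\le C\sqrt M$, and (7) gives the same bound. Adding $|u_0|\le C\sqrt M$ finishes the proof. ∎

**Proof of Proposition 4.1.** Define $V_i$ with the new matrix $H$. Set

- $b_i=(q_{\mathsf n}/q_{\mathsf d})^{1-\alpha}(X_i)/(Bn_{\mathsf d})$ and $\eta_i=1-\alpha$ for data;
- $b_i=(q_{\mathsf d}/q_{\mathsf n})^\alpha(X_i)/(Bn_{\mathsf n})$ and $\eta_i=\alpha$ for noise.

Up to constants, the objective is the convex function $F(u)=\sum_i(b_i/\eta_i)\exp(-\eta_iY_i\langle u,V_i\rangle)$. Since $e^x\ge1+x+x_+^2/2$,
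$$
F(u)-F(0)\ge-\Big\langle u,\sum_iY_ib_iV_i\Big\rangle+\frac{\min(\alpha,1-\alpha)}2\sum_ib_i(Y_i\langle u,V_i\rangle)_-^2.
$$
We have $b_i\le1$. The data and the noise, weighted by $b_i$, have the same mean measure $q_{\mathsf d}^\alpha q_{\mathsf n}^{1-\alpha}/B$. Hence $\sum_iY_ib_iV_i$ has mean zero and covariance at most $2I$, and (T) bounds its length by $C\sqrt M$.

The last sum has mean $|u|^2$, so Lemma A.2 bounds it below by $c|u|^2$ for all $u$. Thus $F$ is coercive and strictly convex, and $F(u)\le F(0)$ forces $|u|\le C\sqrt M/\min(\alpha,1-\alpha)$. ∎

## Appendix C. Lower Bounds

Both constructions divide an interval into finitely many *cells*. They use a map $\chi$ into $\mathbb R^p$ that is constant on cells, satisfies $\|\chi\|_1\le2$, and vanishes on a cell $B$ with $q_{\mathsf d}(B)\ge3/4$.

Let $U_{jl}=\cos(2\pi jl/p-\pi/4)$ be the scaled $p\times p$ Hartley matrix, which satisfies $U^\top U=\frac p2I$. Set $\psi=U\chi/2$ and $\beta=U^\top\theta/2$. Then
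$$
\|\psi\|_\infty\le1,\qquad \langle\theta,\psi\rangle=\langle\beta,\chi\rangle,\qquad |\theta|=\sqrt{8/p}\,|\beta|.
$$
Put $\kappa=12\lambda/p$. By the Cauchy–Schwarz inequality, $\operatorname{Cov}\chi\succeq q_{\mathsf d}(B)\,\mathbb E[\chi\chi^\top]$. Hence
$$
\mathbb E_{q_{\mathsf d}}[\chi\chi^\top]\succeq0.9\kappa I\quad\Longrightarrow\quad\operatorname{Cov}_{q_{\mathsf d}}\psi\succeq\lambda I. \tag{11}
$$

### C.1 Proof of Theorem 4.3

**The instance.** Put
$$
m=n_{\mathsf d}\kappa,\qquad d=p-2,\qquad \varepsilon=10^{-3},\qquad T=\varepsilon p/m,\qquad b=p/(25m^2).
$$
By hypothesis, $m/\log p$ and $p/m$ exceed any required constant. In particular, $T\ge1$.

The *small cells* are $A_j^+$ and $A_j^-$ for $j\le d$, together with two cells $S$ and $S'$. Each has data mass $\kappa$ and noise mass $2\kappa$. The cell $B$ takes the remaining mass, so $q_{\mathsf d}(B)\ge0.76$ and $q_{\mathsf n}(B)\ge\frac12$. Let $A=\bigcup_j(A_j^+\cup A_j^-)$, and define
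$$
\chi_j=\mathbf 1_{A_j^+}-\mathbf 1_{A_j^-}\ \ (j\le d),\qquad \chi_{p-1}=\mathbf 1_S+T^{-1}\mathbf 1_A,\qquad \chi_p=\mathbf 1_{S'}.
$$
Take $\beta^\star=(0,\dots,0,b)$. Choose the cell lengths to produce the stated data masses, and let $q_{\mathsf n}$ be constant on cells. Then $\mathbb E[\chi\chi^\top]\succeq\kappa I$ and $q_{\mathsf d}\le2q_{\mathsf n}$. By (11), the instance lies in $\mathcal C(p,\lambda,2)$.

**The counts.** For a cell $x$, let $N_x$ and $N_x'$ be its data and noise counts. Put
$$
\nu_x=\frac{n_{\mathsf n}q_{\mathsf n}(x)}{n_{\mathsf d}q_{\mathsf d}(x)},\qquad K_x=N_x'/\nu_x.
$$
On small cells $\nu_x$ has a common value $\nu'\ge2$, and $\nu_B\ge\frac12$. For the MLE, set instead $K_x=n_{\mathsf d}q_{\mathsf d}(x)$ and $1/\nu_x=0$.

Write $j\pm$ for $A_j^\pm$, and let
$$
D_j=\tfrac12(N_{j+}-N_{j-}),\qquad D_j'=\tfrac12(K_{j+}-K_{j-}),\qquad n_B=n_{\mathsf d}q_{\mathsf d}(B)\ge6pm.
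$$
With probability at least $3/4$, the following hold.

- (a) $N_x,K_x\in[0.995m,1.005m]$ for all small cells $x$.
- (b) $|N_B-n_B|$, $|K_B-n_B|$ and $|\sum_{x\subset A}(N_x-K_x)|$ are at most $\varepsilon p$.
- (c) $\sum_jD_j^2\ge0.495dm$ and $\sum_jD_j'^2\le0.255dm$.

Indeed, (a) follows from Chernoff's bound. The variables in (b) are centered with variance at most $8pm$, so Chebyshev's inequality applies.

For (c), $4\sum_jD_j^2$ is the squared length of a sum of $n_{\mathsf d}$ independent centered vectors, each of length at most 1 and covariance $2\kappa I_d$. It has mean $2dm$ and variance at most $2dm+8dm^2$. In the same way, $4\sum_jD_j'^2$ has mean $2dm/\nu'\le dm$ and variance at most $10dm^2$. Chebyshev's inequality applies because $d$ is large.

Assume (a)–(c), and suppose that a minimizer for some $\gamma\ge0$ satisfies $|\hat\beta-\beta^\star|\le\varepsilon b$. We derive a contradiction. This proves the theorem, since $\sqrt{8/p}\,\varepsilon b=c\,p^{5/2}/(\lambda n_{\mathsf d})^2$.

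**The stationarity equations.** The log-ratio of the fitted model to $q_{\mathsf d}$ has the form $h=h_B+\langle\hat\beta-\beta^\star,\chi\rangle$. On $A_j^\pm$ it equals $h_A\pm\hat\beta_j$, where
$$
h_A=h_B+\hat\beta_{p-1}/T.
$$
The fitted data count of a cell is $(N_x+N_x')\,\sigma(h(x)-\log\nu_x)$ for log-NCE, and $K_x\exp h(x)$ for the MLE. Write it as $N_x+e_x$. In both cases,
$$
\exp h(x)=\frac{N_x+e_x}{K_x-e_x/\nu_x}, \tag{12}
$$
with positive numerator and denominator.

Since $\hat\beta_p\ge b/2$, the penalty is differentiable at the minimizer. For some $\gamma'\ge0$, stationarity reads
$$
\sum_xe_x=0,\qquad \sum_xe_x\chi(x)=-\gamma'\hat\beta.
$$
The last coordinate gives $0\le\gamma'\hat\beta_p=-e_{S'}\le N_{S'}\le2m$, so $\gamma'\le4m/b$. Therefore the vector $r=\gamma'(\hat\beta_1,\dots,\hat\beta_{p-1})$ satisfies $|r|\le4\varepsilon m$.

Put $e_j=(e_{j+}+e_{j-})/2$. Coordinate $p-1$ gives $2\sum_je_j=-T(e_S+r_{p-1})$. Using $e_S\ge-N_S$, $e_{S'}\le0$ and $\sum_xe_x=0$, we obtain
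$$
\sum_je_j\le\varepsilon p,\qquad e_B\ge(T-1)e_S+Tr_{p-1}\ge-2\varepsilon p. \tag{13}
$$

**The level on $B$.** By (12), (13) and (b),
$$
\exp h_B\ge\frac{n_B-3\varepsilon p}{n_B+5\varepsilon p}\ge1-\frac{2\varepsilon}m,\qquad\text{so}\qquad h_B\ge-\frac{0.004}m. \tag{14}
$$

**The level on $A$.** Coordinate $j\le d$ gives $e_{j\pm}=e_j\mp r_j/2$. Replace $N_{j\pm}$ by $N_{j\pm}\mp r_j/2$, and $K_{j\pm}$ by $K_{j\pm}\pm r_j/(2\nu')$. Then (12) holds on $A_j^\pm$ with $e_j$ in place of $e_{j\pm}$, and (b) is unchanged. Since $|r|\le4\varepsilon m$ and $m\le d$, the modified counts lie in $[0.99m,1.01m]$ and satisfy
$$
\sum_jD_j^2\ge0.49dm,\qquad \sum_jD_j'^2\le0.26dm.
$$

Multiplying (12) for $A_j^+$ and $A_j^-$ gives $\exp(2h_A)=G_j(e_j)$, where
$$
G_j(t)=\frac{(N_{j+}+t)(N_{j-}+t)}{(K_{j+}-t/\nu')(K_{j-}-t/\nu')}.
$$
This function is strictly increasing on the interval where its four factors are positive.

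Let $\vartheta=1-1/(20m)\ge0.99$. Since $G_j(-0.04m)<\vartheta^2<G_j(0.04m)$, there is $t_j\in[-0.04m,0.04m]$ with $G_j(t_j)=\vartheta^2$. Put
$$
x_j=\tfrac12(N_{j+}+N_{j-})+t_j,\qquad y_j=\tfrac12(K_{j+}+K_{j-})-t_j/\nu'.
$$
Then $y_j\le1.03m$ and $x_j+\vartheta y_j\in[1.9m,2.1m]$. The equation $G_j(t_j)=\vartheta^2$ says that $x_j^2-D_j^2=\vartheta^2(y_j^2-D_j'^2)$. Therefore
$$
\sum_j(x_j-\vartheta y_j)=\sum_j\frac{D_j^2-\vartheta^2D_j'^2}{x_j+\vartheta y_j}\ge\Big(\frac{0.49}{2.1}-\frac{0.26}{1.9}\Big)d\ge0.096d.
$$
On the other hand, by (b),
$$
\sum_j(x_j-\vartheta y_j)\le\frac{\varepsilon p}2+\Big(1+\frac1{\nu'}\Big)\sum_jt_j+\frac{1.03}{20}d.
$$
It follows that $\sum_jt_j\ge0.02p$, which exceeds $\sum_je_j$ by (13). So $e_j<t_j$ for some $j$, and $\exp(2h_A)=G_j(e_j)<\vartheta^2$. Thus $h_A<-0.05/m$.

Together with (14), this gives
$$
\hat\beta_{p-1}=T(h_A-h_B)<-\frac{T}{25m}=-\varepsilon b.
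$$
Since $\beta^\star_{p-1}=0$, this is the required contradiction. ∎

### C.2 Proof of Theorem 4.4

We use Assouad's method. Divide $[0,1]$ into cells $1,\dots,p$ and $B$. Let $\chi_j$ be the indicator of cell $j$, and let $q_{\mathsf n}\equiv1$, so that noise masses equal cell lengths. Any positive data masses are realized by the parameter
$$
\beta_j=\log\frac{q_{\mathsf d}(j)}{q_{\mathsf n}(j)}-\log\frac{q_{\mathsf d}(B)}{q_{\mathsf n}(B)}.
$$

Start from data masses $\kappa_{\mathsf d}=\kappa$ and noise masses $\kappa_{\mathsf n}=2\kappa/R$ on cells $1,\dots,p$. Fix $\mathsf r\in\{\mathsf d,\mathsf n\}$ and put
$$
\varepsilon^2=\min\Big\{\frac1{100},\frac1{40n_{\mathsf r}\kappa_{\mathsf r}}\Big\}.
$$
For $v\in\{\pm1\}^{\lfloor p/2\rfloor}$, multiply the $q_{\mathsf r}$-masses of cells $2j$ and $2j-1$ by $1+\varepsilon v_j$ and $1-\varepsilon v_j$, respectively. Each resulting instance has $q_{\mathsf d}\le Rq_{\mathsf n}$, and by (11) it lies in $\mathcal C(p,\lambda,R)$.

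A sample-based estimator sees only the cell of each sample. When $\mathsf r=\mathsf d$, the functions $\psi$ and $q_{\mathsf n}$ do not depend on $v$ and the cells are sufficient statistics, so the argument covers all estimators.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the observed cells is
$$
2n_{\mathsf r}\kappa_{\mathsf r}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le5n_{\mathsf r}\kappa_{\mathsf r}\varepsilon^2\le\frac18.
$$
By Pinsker's inequality, the total variation distance is at most $\frac14$. For uniformly random $v$, any guess of $v_j$ is therefore wrong with probability at least $\frac38$. Hence, with probability at least $\frac27$, at least one eighth of the guesses are wrong.

The coordinate $\beta_{2j}$ takes one of two values, determined by $v_j$ and at least $2\varepsilon$ apart. Guess $v_j$ by rounding $\hat\beta_{2j}$ to the nearer value. Each wrong guess contributes at least $\varepsilon^2$ to $|\hat\beta-\beta|^2$. So for some $v$, with probability at least $\frac27$,
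$$
|\hat\theta-\theta^\star|^2\ge\frac8p\cdot\frac{\lfloor p/2\rfloor}8\,\varepsilon^2\ge\frac{\varepsilon^2}3.
$$
Finally, $n_{\mathsf d}\kappa_{\mathsf d}=12\lambda n_{\mathsf d}/p$ and $n_{\mathsf n}\kappa_{\mathsf n}=24\lambda n_{\mathsf n}/(Rp)$. The choice of $\mathsf r$ with the larger $\varepsilon$ proves the first claim, and $\mathsf r=\mathsf d$ proves the second. ∎
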